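# Training Language Models to Be Heated: When Changing the Loss Gives Exponential Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Verine et al. (2025) observed that a language model responds better to temperature after a change of training loss. We prove that changing the loss can give exponential gains that cannot be recovered by any decoder that sees the prompt only through the model's probabilities. We score a model at temperature $t\ge1$ by its Precision and Recall against the data distribution at the same temperature.

Our first separation concerns training steps. On a family of well-specified linear softmax models with well-conditioned sub-Gaussian features, every optimizer that queries population gradients of the negative log-likelihood needs $\Omega(L^{t/2})$ queries for responses of length $L$. This exponent is tight for each fixed $t\ge1$. We introduce a reweighted likelihood, the *envelope loss*. On the same family, clipped gradient descent on this loss, with batches of polynomial size, succeeds in $\mathrm{polylog}(L)$ steps at all $t\ge1$ at once.

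Our second separation concerns misspecification. For every monotone token-level loss, an error of $e^{-\Omega(L)}$ in log-probability can destroy performance at any fixed $t>1$. With the envelope loss, for any finite class and bounded range of temperatures, this error is amplified only polynomially in $L$. The remaining statistical term matches a two-point lower bound, up to a factor logarithmic in the class size on the number of samples.

## 1. Introduction

Temperature is meant to let one language model (LM) serve many purposes. A user who raises it hopes for more varied outputs that are still valid. Two things can go wrong:

1. The heated model generates invalid text, and loses *Precision*.
2. The heated model still misses rare valid text, and gains no *Recall*.

Verine et al. (2025) documented both failures. They argued that a model must be trained toward coverage if temperature is to be useful, and proposed Recall-oriented losses that improve the trade-off in experiments.

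It is not clear why this should work. With unlimited capacity, data and training, their *c-Div* loss returns exactly the minimizer of the negative log-likelihood (NLL), heated to a fixed temperature. The observed gain might therefore be available from a better optimizer or decoder.

> **Question 1.** Can a new loss achieve something that NLL cannot achieve with any gradient-based optimizer and any decoder?

A loss that targets one temperature also does not explain how to obtain a tunable model.

> **Question 2.** Which loss produces a single model that is accurate over a range of temperatures?

We answer these questions with the following contributions.

- **Limits of decoding.** Theorem 4.3 gives well-specified linear softmax models on which NLL needs $\Omega(L^{t/2})$ population gradient queries, whatever the optimizer and decoder. Proposition 4.4 shows that the exponent is exact. Theorem 4.2 shows that monotone token-level losses can fail at $t>1$ under exponentially small misspecification.
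- **The envelope loss.** Section 5.1 weights each example by the largest factor by which heating raises its probability, and corrects the normalization. For finite classes and bounded temperature ranges, Theorem 5.2 reduces the amplification of misspecification from exponential to polynomial in $L$.
- **An exponential gain in steps.** Theorem 5.3 proves linear convergence for this loss, down to a noise floor, for linear softmax models with well-conditioned sub-Gaussian features. On the hard family for NLL, $\mathrm{polylog}(L)$ steps with polynomial batches suffice (Corollary 5.4). This separation already holds at $t=1$.

## 2. Background

### 2.1 Models, temperature and decoders

A prompt $z$ is drawn from a fixed law, and a response $x\in\mathcal V^L$ uses a vocabulary of size $V\ge2$. The target $P$ and a model $Q$ are conditional laws of $x$ given $z$. We usually omit $z$. We write $Q_{<l}=Q(\cdot\mid z,x_{<l})$ and call $\xi=(z,x_{<l})$ a *context*. The model at temperature $t$ is denoted $Q^t$ and has conditionals
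$$Q^t_{<l}(y)\propto Q_{<l}(y)^{1/t}.$$

A *decoder* is any randomized procedure that outputs a response and sees the prompt only through the model's next-token probabilities. It may query any prefixes, use unlimited computation, and be tailored to $P$ and $t$. Temperature, top-$p$ sampling, beam search and reranking by likelihood are decoders. A procedure with an external verifier is not.

**Notations.** A bar, as in $\bar Q$, means that gradients are detached. The symbols $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 2.2 Precision and Recall at a temperature

For a distribution $R$ and $0<\lambda<\infty$, the PR-Curve of Sajjadi et al. (2018) is given by
$$\alpha_\lambda(P\Vert R)=\mathbb E_z\sum_x\min\{\lambda P(x),R(x)\},\qquad \beta_\lambda=\alpha_\lambda/\lambda .$$
Let $H^2(P,R)=\mathbb E_z\sum_x(\sqrt{P(x)}-\sqrt{R(x)})^2$ and $\mathrm{BC}(P,R)=\mathbb E_z\sum_x\sqrt{P(x)R(x)}$. Cauchy–Schwarz and $\min\{a,b\}\le\sqrt{ab}$ give
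$$\alpha_1=\beta_1=1-\mathrm{TV}\ge 1-H,\qquad \alpha_\lambda\beta_\lambda\le \mathrm{BC}^2. \tag{1}$$

At temperature $t$ we use $P^t$ as the reference. This is what heating would produce from a perfect model: it has the same support as $P$ and flatter conditionals. At $t=1$ it gives the usual PR-Curve. At any $t$, a value $\alpha_1(P^t\Vert R)\ge1-\varepsilon$ implies that $R$ leaves the support of $P$ with probability at most $\varepsilon$.

A model $Q$ is *$\delta$-close* to $P$ if $e^{-\delta}Q(x)\le P(x)\le e^{\delta}Q(x)$ for all $z,x$.

### 2.3 Linear softmax models

These models have $Q_\theta(y\mid\xi)\propto\exp\langle\theta,\phi(\xi,y)\rangle$ with $\theta\in\mathbb R^d$. Without loss of generality, $\sum_y\phi(\xi,y)=0$.

**Assumption 2.1.** Let $B,\sigma,W\ge1$ and $\delta\ge0$. Draw $\xi$ from the data at a uniform position, and draw $y$ uniformly from $\mathcal V$.

1. Some $\theta^*$ with $\|\theta^*\|\le B$ satisfies $|\log(P(y\mid\xi)/Q_{\theta^*}(y\mid\xi))|\le\delta$ for all contexts and tokens.
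2. Every unit vector $v$ satisfies $\mathbb E\langle v,\phi\rangle^2\ge1$ and $\mathbb E\exp(\langle v,\phi\rangle^2/\sigma^2)\le2$.
3. $\Pr[Q_{\theta^*}(y\mid\xi)<1/(WV)]\le 1/(128\sigma^4)$.

The second condition says that the features are well conditioned and sub-Gaussian. The third defines $W$, the factor by which tokens may be underrepresented.

## 3. Related Works

Reweighted likelihoods for text include *Trunc* (Kang & Hashimoto, 2020), *GOLD* (Pang & He, 2021), *TaiLr* (Ji et al., 2023) and the losses of Verine et al. (2025). *c-Div* is the $\alpha$-loss up to a change of parameter, and its minimizer is known to be tempered (Sypherd et al., 2022). Shih et al. (2023) use importance weights to learn a tempered joint distribution. Our loss combines such weights with a normalization correction in the spirit of local case-control sampling (Fithian & Hastie, 2014) and logit adjustment (Menon et al., 2021).

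Our misspecification results are closest to Amortila et al. (2024). They show that least squares amplifies misspecification under covariate shift, and they remove the amplification with a min-max estimator whose tractability they leave open. Theorem 4.2 adapts their idea of trading a diffuse error for a concentrated one. For the shift caused by heating, we show that a reweighted likelihood suffices, and that it can be optimized efficiently under Assumption 2.1. Rohatgi et al. (2025) and Chen et al. (2025) study misspecification and coverage with the untempered data distribution as the reference.

On the optimization side, Tsiolis et al. (2026) and Benhaim et al. (2026) analyze particular optimizers for cross-entropy with imbalanced classes. Zhao & Thrampoulidis (2026) explain the early benefit of class reweighting. Liu et al. (2022) accelerate noise-contrastive estimation by changing its loss and normalizing the gradient; their lower bounds concern standard methods with standard step sizes. Joshi et al. (2024) show that the loss affects the query complexity of learning sparse functions, and Montanari (2015) shows that reducing data to sufficient statistics can make estimation computationally harder.

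Our lower bound holds for every first-order optimizer and every decoder, on a convex, well-specified likelihood. It embeds the chain construction of Nemirovski & Yudin (1983) and Nesterov (2004) in that likelihood. Randomized optimizers are handled by a random rotation, as in Woodworth & Srebro (2016).

## 4. Limits of Temperature and Decoding

Heating can magnify errors of estimation, approximation and optimization. We treat these in turn. The proofs are in Appendix A.

**Estimation.** The first effect cannot be avoided by any loss. Following Donoho & Liu (1991), we measure it by a modulus of continuity:
$$\omega_t(P,\varepsilon)=\sup\{H^2(P^t,P'^{\,t}) : H^2(P,P')\le\varepsilon\}.$$

**Proposition 4.1 (Statistical cost of heating).** *Let $t\ge1$.*

1. *$\omega_t(P,\varepsilon)\le 10L\,V^{L(1-1/t)}(4\varepsilon)^{1/t}$.*
2. *Let $H^2(P,P')\le1/(4n)$. For every procedure that uses $n$ samples, one of the targets $P,P'$ makes its squared Hellinger error at temperature $t$ at least $\frac14H^2(P^t,P'^{\,t})$ with probability at least $1/4$.*

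**Approximation.** A *monotone token-level loss* has the form $\mathbb E_P\sum_l\ell(Q_{<l}(x_l))$, where $\ell:(0,1]\to\mathbb R$ is nonincreasing and is not constant on $(0,1)$. A detached weight $w(q)$ corresponds to $\ell'(q)=-w(q)/q$. The definition therefore covers NLL, *GOLD*, *TaiLr* and every *c-Div* loss.

**Theorem 4.2 (Token-level losses amplify misspecification).** *Fix a monotone token-level loss and $t_0>1$. There is $c=c(t_0)>0$ such that, for all large $L$, there are a binary target $P$ and a class $\{Q^*,Q^0\}$ with these properties:*

- *$Q^*$ is $e^{-cL}$-close to $P$.*
- *$Q^0$ has strictly smaller population loss than $Q^*$.*
- *The output law $R$ of any decoder applied to $Q^0$ satisfies $\alpha_\lambda(P^t\Vert R)\,\beta_\lambda(P^t\Vert R)\le e^{-cL}$ for all $t\ge t_0$ and all $\lambda$.*

**Optimization.** NLL has a second limitation, even when the model is exactly right. A *$T$-query optimizer* adaptively chooses $T$ parameter vectors and then outputs some $\hat\theta$. At each query it receives the gradient of the population per-token NLL, up to an error of norm at most $\tau$. Its queries and computation are unrestricted. This includes full-batch versions of momentum, Adam and sign descent, with any schedule and any weight decay.

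**Theorem 4.3 (Lower bound for NLL).** *For $T,L\ge1$ and $\tau\in(0,1]$, there is a family of instances satisfying Assumption 2.1 with*
$$V=2,\quad\delta=0,\quad\sigma=O(1),\quad B=O(\log 2T),\quad W=O(T^2),\quad d=\mathrm{poly}(T/\tau),$$
*whose features depend only on the prompt and the position, such that the following holds. For every randomized $T$-query optimizer there are an instance and a $\tau$-accurate oracle for which, with probability at least $0.9$, every decoder applied to $Q_{\hat\theta}$ has an output law $R$ with*
$$\alpha_\lambda(P^t\Vert R)\,\beta_\lambda(P^t\Vert R)\le\exp\!\Big(-\frac{cL}{t^2\,T^{2/t}}\Big)\qquad\text{for all }t\ge1\text{ and all }\lambda .$$
*For deterministic optimizers, the same bound holds with exact loss values and gradients, in dimension $d=O(T)$.*

The reason is that NLL depends on the observed tokens only through one vector, their mean feature. In our instances this vector reveals only the first link of a long chain. The rare tokens carry much more information about $\theta^*$, but averaging with equal weights discards it.

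**Proposition 4.4 (The exponent is tight).** *Suppose that Assumption 2.1 holds with $V=2$ and $\delta=0$, and that the features depend only on the prompt and the position. Then $T$ steps of accelerated gradient descent on the population NLL give $H^2(P^t,Q^t_{\hat\theta})\le CL(\sigma B/T)^{2/t}$ for all $t\ge1$.*

On this family, NLL thus needs about $\sqrt L$ steps at temperature $1$, about $L$ at temperature $2$, and about $L^2$ at temperature $4$.

## 5. Training for a Range of Temperatures

We now give a loss that avoids the last two effects. The proofs are in Appendix B.

### 5.1 From *c-Div* to the envelope loss

For a positive weight function $w$ of the prompt and response, define
$$\mathcal L(Q;w)=-\mathbb E_{P}\Big[w(x)\log\frac{Q(x)}{\sum_{x'}w(x')Q(x')}\Big].\tag{2}$$
This loss fits the tilted model, proportional to $wQ$, to the tilted data, proportional to $wP$. Its unconstrained minimizer is $P$ for every $w$. The weights decide where accuracy matters, and the denominator keeps them from changing the target.

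For a single token, the choice $w=\bar Q^{\alpha}/\bar Q$ gives the *c-Div* gradient of the model at temperature $\alpha$, up to a positive factor for each context. To prepare for many temperatures, we take the envelope of these weights.

**Definition 5.1 (Envelope loss).** For a cap $W\ge1$ and a maximal temperature $t_{\max}$, let
$$w_Q(x)=\min\Big\{W,\ \sup_{1\le t\le t_{\max}}\ \max_{l\le L}\frac{Q^t(x_{\le l})}{Q(x_{\le l})}\Big\},$$
with $w_Q(x)=W$ if $Q(x)=0$. The *envelope loss* is $\mathcal L(Q;w_{\bar Q})$.

The weights lie in $[1,W]$, and $W=1$ recovers NLL. Although individual weights can be very large, their mean under $Q$ is at most
$$h=eL\,(1+L\log V\log t_{\max})$$
for every cap (Lemma B.1).

### 5.2 Arbitrary model classes

Let $\widehat{\mathcal L}$ be the average of (2) over $n$ independent prompt–response pairs. Since the weights are detached, the natural solution concept is a fixed point. We call $Q\in\mathcal Q$ a *$\gamma$-fixed point* if
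$$\widehat{\mathcal L}(Q;w_Q)\le\min_{Q'\in\mathcal Q}\widehat{\mathcal L}(Q';w_Q)+\gamma .$$

**Theorem 5.2 (One model for a range of temperatures).** *Let $\mathcal Q$ be a finite class containing a model that is $\delta$-close to $P$, where $h\delta^2\le1/36$. Set*
$$\varepsilon_n=\frac{\log(300|\mathcal Q|)}{n},\qquad W=\max\{1,h\delta^2/\varepsilon_n\},\qquad\gamma=21W\varepsilon_n .$$
*With probability at least $0.99$, a $\gamma$-fixed point exists, and every $\gamma$-fixed point $Q$ satisfies*
$$H^2(P^t,Q^t)\le CLh\,\delta^2+2\,\omega_t(P,336\,\varepsilon_n)\qquad\text{for all }t\in[1,t_{\max}].$$

The bound concerns entire responses generated by the heated model, and it allows sparse targets. Misspecification does not enter the modulus $\omega_t$. The second term is the unavoidable cost from Proposition 4.1, with $n$ divided by $O(\log 2|\mathcal Q|)$.

On the instances of Theorem 4.2, for fixed $t_{\max}$, taking $n=e^{O(L)}$ gives $\alpha_1=\beta_1\ge1-e^{-\Omega(L)}$ throughout the range. This sample size is polynomial in $1/\delta$. The token-level loss fails there even with infinite data.

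### 5.3 Gradient descent

Under Assumption 2.1, the contexts in the data determine the parameters. It is then enough to apply the loss to each token separately, with $t_{\max}=\infty$. For $q=Q_\theta(\cdot\mid\xi)$, the loss on a token $y$ is
$$-\bar w(y)\log\frac{q(y)}{\sum_{y'}\bar w(y')q(y')},\qquad w(y)=\min\Big\{W,\ \sup_{t\ge1}\frac{q^t(y)}{q(y)}\Big\}.\tag{3}$$
Our proof also covers the closed-form weight $w(y)=\min\{W,\,1+1/(Vq(y))\}$.

Start from $\theta_0=0$. At step $k$, let $g_k$ be the average gradient of (3) over $N$ fresh independent context–token pairs, plus an arbitrary error of norm at most $\tau$. With $\Pi_B$ the projection onto the ball of radius $B$, set
$$\theta_{k+1}=\Pi_B\Big(\theta_k-\eta\,\frac{g_k}{\max\{1,\|g_k\|\}}\Big).$$

**Theorem 5.3 (Linear convergence).** *Under Assumption 2.1, let $\Lambda=\sigma\log(8VW)$, $\eta=c/\Lambda^3$ and $\kappa=CB^2\sigma^4\Lambda^5$. With probability at least $0.99$,*
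$$\|\theta_T-\theta^*\|\le Be^{-T/\kappa}+\kappa\Big(\delta+\tau+\sqrt{dWT/N}\Big).$$
*Moreover, for all $t\ge1$,*
$$\alpha_1(P^t\Vert Q^t_{\theta_T})=\beta_1(P^t\Vert Q^t_{\theta_T})\ge1-\tfrac12\sqrt L\,\big(G_t\|\theta_T-\theta^*\|+\delta\big),$$
*where $G_t^2=\sup_{\|v\|=1}\mathbb E_{\xi\sim P^t}\max_y\langle v,\phi(\xi,y)\rangle^2$.*

We always have $G_t\le\sup\|\phi\|$. We have $G_t\le\Lambda$ if $t=1$, or if the features depend only on the prompt and the position. The rate $\kappa$ does not depend on $d$, and is polylogarithmic in $V$ and $W$.

**Corollary 5.4 (Exponential separation).** *Fix $t\ge1$ and $K\ge1$, and let $\tau=L^{-K}$. For large $L$ there is a family of well-specified instances of dimension $\mathrm{poly}(L)$ on which both statements hold, with constants depending on $t$ and $K$.*

1. *Every NLL optimizer with at most $cL^{t/2}$ queries fails on some instance and some $\tau$-accurate oracle. With probability at least $0.9$, every decoder has $\alpha_\lambda\beta_\lambda\le0.01$ against $P^t$ for all $\lambda$.*
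2. *Gradient descent on the envelope loss succeeds on every instance with $O(\log^8L)$ steps, batches of size $\mathrm{poly}(L)$ and gradient error $\tau$. With probability at least $0.99$, it has $\alpha_1=\beta_1\ge0.99$ at every temperature in $[1,\infty)$ simultaneously.*

## 6. Conclusion

NLL can lose information about rare tokens that no decoder recovers. Weighting examples by how much heating raises their probability preserves this information. In the settings above, this gives exponential gains in training steps and in tolerance to misspecification.

The results have limits. Both separations are worst-case. Corollary 5.4 counts gradient steps rather than total computation, and its lower bound does not cover methods that use Hessians, individual examples or the structure of minibatch noise. Theorem 5.3 excludes exactly sparse targets. Theorem 5.2 allows them, but it needs a known bound on $\delta$ and gives no efficient algorithm. We have not tested the loss on neural LMs.

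## A. Proofs for Section 4

### A.1 Preliminaries

Part (c) below is a known form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma A.1.** *Let $t\ge1$ and $s=1/t$.*

(a) *If $\|a\|_2=1$ and $b\ne0$, then $\big\|a-b/\|b\|_2\big\|_2\le2\|a-b\|_2$.*

(b) *Distributions $p,q$ on $\mathcal V$ satisfy $H^2(p^t,q^t)\le V^{1-s}\,(H^2(p,q))^s$.*

(c) *Let $H_l^2=H^2(P_{<l},Q_{<l})$, evaluated at a context. Then $\mathbb E_QH_l^2\le4H^2(P,Q)$ and $H^2(P,Q)\le10\sum_l\mathbb E_QH_l^2$.*

*Proof.* (a) Normalization moves $b$ by $|\|b\|_2-1|\le\|a-b\|_2$.

(b) The vectors $(p(y)^{s/2})_y$ and $(q(y)^{s/2})_y$ have norm at least one. Normalizing them is therefore a projection onto the unit ball, which does not increase distances. Hence $H^2(p^t,q^t)\le\sum_y|\sqrt{p(y)}-\sqrt{q(y)}|^{2s}$, and Hölder's inequality concludes.

(c) Marginalizing to $x_{\le l}$ gives $H^2(P,Q)\ge\mathbb E_Q\|\sqrt{Q_{<l}}-m\sqrt{P_{<l}}\|_2^2$, where $m^2=P(x_{<l})/Q(x_{<l})$. Part (a) gives the first claim, the case $m=0$ being immediate.

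For the second claim, draw $x\sim Q$ and let $Y_l=\sqrt{P(x_{\le l})/Q(x_{\le l})}$. Then
$$\mathbb E[Y_{l-1}-Y_l\mid z,x_{<l}]=Y_{l-1}H_l^2/2 .$$
Let $\nu$ be the first $l$ with $Y_l>2$, or $L$ if there is none. Summing up to $\nu$ gives $A:=1-\mathbb EY_\nu\le\sum_l\mathbb E_QH_l^2$. Since $Y_l^2$ is a supermartingale, $\mathbb EY_\nu^2\le1$, and so
$$\mathbb E[Y_\nu-Y_L]\le\mathbb E[Y_\nu\mathbf 1\{Y_\nu>2\}]\le2\,\mathbb E(Y_\nu-1)^2\le4A .$$
Thus $H^2(P,Q)=2(1-\mathbb EY_L)\le10A$. ∎

### A.2 Proof of Proposition 4.1

Let $s=1/t$ and $H_l^2=H^2(P_{<l},P'_{<l})$. The normalizers of the heated conditionals are at least one, so $P^t(x_{<l})\le P(x_{<l})^s$. Lemma A.1 and the Hölder and Jensen inequalities give
$$\mathbb E_{P^t}H^2(P^t_{<l},P'^{\,t}_{<l})\le V^{1-s}\,\mathbb E_z\sum_{x_{<l}}\big(P(x_{<l})H_l^2\big)^s\le V^{l(1-s)}(4\varepsilon)^s .$$
Summing with Lemma A.1(c) proves the first part.

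For the second part, the two laws of the sample have squared Hellinger distance at most $1/4$, hence total variation at most $1/2$. No output is at Hellinger distance less than $H(P^t,P'^{\,t})/2$ from both heated targets. The two failure probabilities therefore sum to at least $1/2$. ∎

### A.3 Proof of Theorem 4.2

Take $L=2m+1$, adding a constant token if $L$ is even. The prompt is uniform on $\{0,1\}^m$. The target has three blocks:

1. One Bernoulli$(p)$ token, with $p$ chosen below.
2. $m$ independent Bernoulli$(1/4)$ tokens. Let $E$ be the event that their mean exceeds $(1/4+q_0)/2$, where $q_0=1/(1+3^{1/t_0})>1/4$.
3. $m$ tokens, equal to $z$ on $E$ and to zeros otherwise.

At temperature $t\ge t_0$, the middle tokens have mean at least $q_0$. With $c_0=(q_0-1/4)^2/2$, Hoeffding's inequality gives
$$P(E)\le e^{-c_0m},\qquad P^t(E^c)\le e^{-c_0m}.$$

Choose a closed interval inside $(0,1)$ on which $\ell$ is not constant. Cut it into equal pieces of length $\rho\asymp e^{-c_0m/3}$. On some piece $[a,a+\rho]$, the function $\ell$ drops by at least $c_\ell\rho$, where $c_\ell>0$ depends only on $\ell$. On the first token, the loss of predicting $a+\rho$ minus the loss of predicting $a$ is
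$$p\,[\ell(a+\rho)-\ell(a)]+(1-p)\,[\ell(1-a-\rho)-\ell(1-a)].$$
This is affine in $p$, with slope at most $-c_\ell\rho$. We can therefore choose $p\in\{a,a+\rho\}$ so that its absolute value is at least $c_\ell\rho^2/2$.

Let $Q^*$ use the worse of the two predictions and agree with $P$ afterwards. It is $O_\ell(\rho)$-close to $P$. Let $Q^0$ use the better prediction and agree with $P$ afterwards, except that its last block is uniform on $E$. The loss of $Q^0$ minus that of $Q^*$ is at most
$$-c_\ell\rho^2/2+e^{-c_0m}\,m\,(\ell(1/2)-\ell(1)),$$
which is negative for large $m$.

The model $Q^0$ does not depend on $z$, so the output of any decoder is independent of $z$. Its last block equals $z$ with probability $2^{-m}$. Splitting over $E$ and applying Cauchy–Schwarz,
$$\mathrm{BC}(P^t,R)\le e^{-c_0m/2}+2^{-m/2}.$$
Inequality (1) concludes. ∎

### A.4 Proof of Theorem 4.3

**The chain.** Let $k=2T+2$ and $\mu=1/(2k^2)$. Take orthonormal vectors $u_1,\dots,u_k\in\mathbb R^m$, and write $a_i=\langle a,u_i\rangle$. For $1\le j\le k$, define the symmetric matrix $M_j$ by
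$$a^\top M_ja=a_1^2+\sum_{i<j}(a_{i+1}-a_i)^2+\Big(\|a\|^2-\sum_{i\le j}a_i^2\Big).$$
Telescoping and Cauchy–Schwarz give $k^{-2}I\preceq M_j\preceq4I$. Put
$$\Sigma_j=M_j-\mu I\succeq\mu I,\qquad\Sigma=\Sigma_k,\qquad v=k^{-1/2}\sum_{i\le k}u_i .$$
Let $\pi_j$ be the projection onto the span of $u_j,\dots,u_k$. The quadratic form of $\Sigma-\Sigma_j$ involves only $a_j,\dots,a_k$. Hence
$$(\Sigma+\mu I)v=k^{-1/2}u_1,\qquad\|(\Sigma-\Sigma_j)a\|\le4\|\pi_ja\|.\tag{4}$$

**The instance.** Let $\operatorname{sig}$ be the logistic function, and let $\Gamma(s,r)=\mathbb E\operatorname{sig}'(s+\sqrt rZ)$ for a standard Gaussian $Z$. Put $\Gamma_1=\Gamma(0,v^\top\Sigma v)$. Since $v^\top\Sigma v=1/k-\mu\le1$, we have $\Gamma(0,1)\le\Gamma_1\le1/4$. Also $\mu\Gamma_1\le1/128<\Gamma(0,1)$. By continuity there is $b>0$ with
$$\Gamma(-b,1)=\mu\Gamma_1.\tag{5}$$
Since $\operatorname{sig}'(s)\asymp e^{-|s|}$, we have $e^{-b}\asymp k^{-2}$.

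The prompt consists of $L$ independent vectors $\varphi_l\in\mathbb R^{1+m}$. With $\zeta\sim\mathcal N(0,I_m)$, each is either $(0,\Sigma^{1/2}\zeta)$ or $(1,\zeta)$, with equal probability. We call these types I and II. Given the prompt, the tokens are independent, with $Q_\theta(x_l=1)=\operatorname{sig}\langle\theta,\varphi_l\rangle$. The target is $P=Q_{\theta^*}$ with $\theta^*=(-b,v)$.

The centered features $\pm\varphi_l/2$ are $O(1)$-sub-Gaussian and have second moment at least $I/8$. The true logit is Gaussian in each type, with mean $0$ or $-b$ and variance at most one. After rescaling the features by $\sqrt8$, Assumption 2.1 therefore holds with $\sigma=O(1)$, $B=O(\log k)$ and $W=O(e^b)=O(k^2)$. This rescaling affects only constants below.

**The oracle.** Let $A(\theta)=\mathbb E\log(1+e^{\langle\theta,\varphi\rangle})$. The NLL is $A(\theta)-\langle\nabla A(\theta^*),\theta\rangle$. For $\theta=(s,a)$, the value $A(\theta)$ depends only on $s$, $\|a\|$ and $a^\top\Sigma a$. The derivative $\partial_sA$ depends only on $s$ and $\|a\|$. Gaussian integration by parts gives
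$$\nabla_aA(\theta)=\tfrac12\Gamma(0,a^\top\Sigma a)\,\Sigma a+\tfrac12\Gamma(s,\|a\|^2)\,a .$$
By (4) and (5), $\nabla_aA(\theta^*)=\frac12\Gamma_1k^{-1/2}u_1$.

We answer query $j$ by replacing $\Sigma$ with $\Sigma_j$ in $A(\theta)$, keeping the linear term. This answer depends only on $u_1,\dots,u_j$. Write $a^{(j)}$ for the $a$-part of query $j$, and $a^{(T+1)}$ for that of the output.

*Deterministic optimizers.* Take $m=k+T+1$. After seeing $a^{(j)}$, choose $u_j$ orthogonal to $a^{(1)},\dots,a^{(j)}$ and to the earlier $u_i$. Choose the remaining $u_i$ orthogonal to all the $a^{(j)}$. Then $\pi_ja^{(j)}=0$ for $j\le T+1$, and every answer is exact by (4).

*Randomized optimizers.* Draw the frame $(u_i)$ uniformly. The vector $a^{(j)}$ depends only on the optimizer's randomness and on $u_1,\dots,u_{j-1}$. Conditionally on these,
$$\mathbb E\|\pi_ja^{(j)}\|^2\le\frac{k}{m-k}\|a^{(j)}\|^2 .$$
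If $m\ge k+10k^2/\epsilon^2$, Markov's inequality shows that, with probability at least $0.9$,
$$\|\pi_ja^{(j)}\|\le\epsilon\|a^{(j)}\|\quad\text{for all }j\le T+1.\tag{6}$$

We check that the answers are accurate on this event. The function $\Gamma(0,r)$ is decreasing in $r$, while $\sqrt r\,\Gamma(0,r)$ is increasing and at most one. Hence
$$|\Gamma(0,r)-\Gamma(0,r')|\le|r-r'|/\min\{r,r'\}^{3/2}.$$
For $a=a^{(j)}\ne0$, take $r=a^\top\Sigma a$ and $r'=a^\top\Sigma_ja$. Both are at least $\mu\|a\|^2$, and they differ by at most $4\epsilon\|a\|^2$. Together with (4), this bounds the gradient error by $C\epsilon\mu^{-3/2}$. It is at most $\tau$ for $\epsilon=c\tau/k^3$.

Whenever our answer is not $\tau$-accurate, let the oracle return the exact gradient instead. This does not change the transcript on the event (6). By averaging, some fixed frame satisfies (6) with probability at least $0.9$.

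**Decoding.** In both cases, $\hat a=a^{(T+1)}$ satisfies
$$|\langle v,\hat a\rangle|\le(\sqrt{T/k}+\epsilon)\|\hat a\|\le0.8\,\|\hat a\|,$$
with $\epsilon=0$ in the deterministic case. The component of $v$ orthogonal to $\hat a$ therefore has norm at least $0.6$.

Fix such an output. Let $\mathcal F$ record the type and the model's logit at every position. The decoder's output law $R$ is $\mathcal F$-measurable, and positions are independent given $\mathcal F$. Put
$$m_l(y)=\mathbb E\big[\sqrt{P^t(x_l=y\mid z)}\mid\mathcal F\big],\qquad e_l=\operatorname{Var}\big(\sqrt{P^t(x_l=1\mid z)}\mid\mathcal F\big).$$
Then $\sum_ym_l(y)^2\le1-e_l$. Cauchy–Schwarz gives
$$\mathrm{BC}(P^t,R)=\mathbb E\sum_x\sqrt{R(x)}\prod_lm_l(x_l)\le\mathbb E\prod_l(1-e_l)^{1/2}.$$
The $e_l$ are i.i.d., so $\mathrm{BC}^2\le\exp(-L\,\mathbb Ee_1)$.

At a type II position, the true logit is $-b+Z_1+Z_2$. Here $Z_1$ is an $\mathcal F$-measurable centered Gaussian of variance at most one. The centered Gaussian $Z_2$ is independent of $\mathcal F$ and has variance in $[0.36,1]$. If $|Z_1|\le1$, the increasing function
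$$y\mapsto\sqrt{\operatorname{sig}((-b+Z_1+y)/t)}$$
has derivative at least $ce^{-b/(2t)}/t$ on $[-1,1]$. Therefore $\mathbb Ee_1\ge ce^{-b/t}/t^2\ge c'T^{-2/t}/t^2$, and (1) concludes. ∎

### A.5 Proof of Proposition 4.4

On a convex $\beta$-smooth function with a minimizer of norm at most $B$, accelerated gradient descent from the origin has error at most $C\beta B^2/T^2$ (Nesterov, 2004). Here $\beta\le C\sigma^2$, and the error is the mean per-token KL divergence, which bounds the mean per-token $H^2$. The law of the features does not change with temperature. Lemma A.1(b), Jensen's inequality and Lemma A.1(c) give the claim. ∎

## B. Proofs for Section 5

### B.1 Proof of Theorem 5.2

**Lemma B.1 (Mass of the envelope).** *For every model and prompt, $\sum_xw_Q(x)Q(x)\le h$.*

*Proof.* Let $q$ be a distribution on $\mathcal V$, and let $q_s$ be $q$ at temperature $1/s$. On the support of $q$,
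$$\frac{d}{ds}\log q_s(y)=\frac{\log q_s(y)+\operatorname{Entropy}(q_s)}{s}\le\frac{\log V}{s}.$$
Round $s\in[1/t_{\max},1]$ down to the grid $e^{j/(L\log V)}/t_{\max}$, $j\ge0$. This divides any prefix probability by at most $e$. At most $1+L\log V\log t_{\max}$ grid points are used. For each grid point and each $l$, the ratio $Q^t(x_{\le l})/Q(x_{\le l})$ has mean one under $Q$. Bounding the maximum by the sum proves the lemma. ∎

**Step 1: concentration.** We adapt the exponential-moment analysis of maximum likelihood (Zhang, 2006). Fix a weight function with values in $[1,W]$. For each prompt, let
$$S_Q=\sum_xw(x)Q(x),\qquad Q_w=wQ/S_Q,\qquad m=\sqrt{S_P/S_Q},$$
$$D_z=\sum_xw(x)\big(\sqrt{P(x)}-m\sqrt{Q(x)}\big)^2=S_P\big\|\sqrt{P_w}-\sqrt{Q_w}\big\|_2^2 ,$$
and let $D=\mathbb E_zD_z$. Since $w\ge1$, the triangle inequality gives
$$|1-m|\le\sqrt{D_z}.\tag{7}$$

The excess loss $\mathcal E(Q;w)=\widehat{\mathcal L}(Q;w)-\widehat{\mathcal L}(P;w)$ is the sample mean of $w\log(P_w/Q_w)$. For $r\ge0$ and $a\in(0,1]$ we have $r^a\le1+a(r-1)$. Hence
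$$\mathbb E_P\big(\sqrt{Q_w/P_w}\big)^{w/W}\le1-\frac{D}{2W}.$$

Let $Q^*$ be the $\delta$-close model, and note that $\delta\le1/6$. The ratio $P_w/Q^*_w$ lies in $[e^{-2\delta},e^{2\delta}]$, so $\chi^2(P_w\Vert Q^*_w)\le9\delta^2$. The same inequality gives
$$\mathbb E_P(P_w/Q^*_w)^{w/W}\le1+\frac{9\delta^2\,\mathbb E_zS_P}{W}.$$
By the Chernoff bound, each of the following fails with probability at most $e^{-n\varepsilon_n}$:
$$\mathcal E(Q;w)\ge D-2W\varepsilon_n,\qquad\mathcal E(Q^*;w)\le9\delta^2\,\mathbb E_zS_P+W\varepsilon_n.\tag{8}$$
For every $Q\in\mathcal Q$, we use the first bound with $w_Q$ and with $w_{Q^*}$, and the second with $w_Q$. These $3|\mathcal Q|$ bounds hold together with probability at least $0.99$.

**Step 2: fixed points.** For $w=w_{Q^*}$, Lemma B.1 gives $S_P\le2h$. By (8), every $Q'\in\mathcal Q$ satisfies
$$\mathcal E(Q^*;w)-\mathcal E(Q';w)\le18h\delta^2+3W\varepsilon_n\le\gamma .$$
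So $Q^*$ is a $\gamma$-fixed point.

Now let $Q$ be any $\gamma$-fixed point, and take $w=w_Q$. By (7) and Lemma B.1, $S_P=m^2S_Q\le2h(1+D_z)$. Then (8) gives
$$D\le\gamma+3W\varepsilon_n+18h\delta^2(1+D).$$
Since $18h\delta^2\le1/2$ and $h\delta^2\le W\varepsilon_n$, we get $D\le84W\varepsilon_n$.

If $W=1$, then $D=H^2(P,Q)$ and the theorem follows from the definition of $\omega_t$. Otherwise $D\le84h\delta^2$, and we continue.

**Step 3: heating.** We construct a distribution $P'$ that is close to $P$ before heating and close to $Q$ after heating. Work at a fixed prompt, and write $H_z$ for the Hellinger distance at that prompt. We claim that $P'$ can be chosen with
$$H_z^2(P,P')\le4D_z/W,\qquad H_z^2(P'^{\,t},Q^t)\le160LD_z\quad\text{for all }t\in[1,t_{\max}].\tag{9}$$

If $D_z\ge1/4$, take $P'=P$. Otherwise $m>1/2$ by (7). Let $U=\{x:w(x)<W\}$, which lies in the support of $Q$. Define $\tilde P=P$ on $U$ and $\tilde P=m^2Q$ elsewhere. Then
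$$\big\|\sqrt P-\sqrt{\tilde P}\big\|_2^2\le D_z/W<1 .$$
So $\tilde P\neq0$, and we let $P'$ be its normalization. Lemma A.1(a) gives the first part of (9).

Let $f_l=m^{-1}\sqrt{\tilde P(x_{\le l})/Q(x_{\le l})}$. On $U$ the cap is inactive, so $Q^t(x_{\le l})/Q(x_{\le l})\le w(x)$. The reverse triangle inequality over the continuations of each prefix gives
$$\mathbb E_{Q^t}(f_l-1)^2\le m^{-2}\sum_{x\in U}\frac{Q^t(x_{\le l})}{Q(x_{\le l})}\big(\sqrt{P(x)}-m\sqrt{Q(x)}\big)^2\le4D_z .$$
The conditional $P'^{\,t}_{<l}$ is proportional to $Q^t_{<l}\,f_l^{2/t}$, and $|f^{1/t}-1|\le|f-1|$ for $f\ge0$. By Lemma A.1(a),
$$H^2(P'^{\,t}_{<l},Q^t_{<l})\le4\,\mathbb E_{Q^t}[(f_l-1)^2\mid x_{<l}].$$
This also holds when $\tilde P(x_{<l})=0$, because the right side is then $4$. Lemma A.1(c) gives the second part of (9).

Averaging (9) over prompts and applying the triangle inequality,
$$H^2(P^t,Q^t)\le2\,\omega_t(P,336\varepsilon_n)+320L\cdot84h\delta^2 .\qquad∎$$

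### B.2 Proof of Theorem 5.3

In this section, let $h=\log(8VW)$, so that $\Lambda=\sigma h$. We use three properties of the weights:
$$1\le w(y)\le W,\qquad w(y)\ge\min\Big\{W,\frac1{Vq(y)}\Big\},\qquad S:=\sum_yw(y)q(y)\le h.\tag{10}$$
For the envelope, the lower bounds come from $t=1$ and $t\to\infty$. The last property holds because the token of rank $j$ has probability at most $1/j$ at every temperature. The closed-form weight satisfies (10) directly.

Fix $\theta$ in the ball, and let $\Delta=\theta^*-\theta$ and $r=\|\Delta\|\le2B$. At a context $\xi$, write
$$q=Q_\theta(\cdot\mid\xi),\quad p=Q_{\theta^*}(\cdot\mid\xi),\quad u=\log(p/q),\quad M=wq/S,$$
$$D_\xi=\sum_yw(y)\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\le2W,\qquad X=\mathbb ED_\xi .$$
The negative gradient of (3) is $\psi=w(y)(\phi(\xi,y)-\mathbb E_M\phi)$. Let $g$ be its mean when $\xi$ comes from the data and $y\sim p$. Then
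$$g=\mathbb E\big[S\operatorname{Cov}_M(e^u,\phi)\big]=\mathbb E\sum_yw\,(p-q)(\phi-\mathbb E_M\phi).$$

**Step 1: $g$ points toward $\theta^*$.** The function $u$ equals $\langle\Delta,\phi\rangle$ plus a constant. Also $(e^a-e^b)(a-b)\ge4(e^{a/2}-e^{b/2})^2$ by Cauchy–Schwarz. With $m=\mathbb E_Me^{u/2}$, it follows that
$$S\operatorname{Cov}_M(e^u,u)\ge4S\operatorname{Var}_M(e^{u/2})=4D',\qquad D':=\sum_yw(\sqrt p-m\sqrt q)^2 .$$
As in (7), $|1-m|\le\sqrt{D'}$. Hence $D_\xi\le(1+\sqrt S)^2D'\le4hD'$, and
$$\langle g,\Delta\rangle\ge X/\Lambda.\tag{11}$$

**Step 2: $X$ controls the distance.** Assume $r>0$. Call a token *good* if $p(y)\ge1/(WV)$. By (10), a good token contributes to $D_\xi$ at least
$$\frac{(\sqrt p-\sqrt q)^2}{V\max\{p,q\}}=\frac{(1-e^{-|u|/2})^2}{V}\ge\frac{\min\{1,u^2\}}{7V}.$$
Let $y,y'$ be independent uniform tokens, and let $Y=(u(y)-u(y'))/r$. The features are centered at each context, so Assumption 2.1 gives $\mathbb EY^2\ge2$ and $\mathbb EY^4\le32\sigma^4$. By the Paley–Zygmund inequality, $\Pr[|Y|\ge1]\ge1/(32\sigma^4)$.

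Thus, with probability at least $1/(64\sigma^4)$, both tokens are good and $|Y|\ge1$. By symmetry, $y$ is good and $|u(y)|\ge r/2$ with probability at least $1/(128\sigma^4)$. Since $r\le2B$,
$$\min\{1,X\}\ge\frac{c\,r^2}{B^2\sigma^4}.\tag{12}$$

**Step 3: size of the gradient and its error.** For a unit vector $v$, let $G=\max_y|\langle v,\phi(\xi,y)\rangle|$. Then $\mathbb Ee^{G^2/\sigma^2}\le2V$, so $\mathbb EG^2\le\sigma^2h$. Apply Jensen's inequality under the law with density $(1+D_\xi)/(1+X)\le3W$. This gives
$$\mathbb E[G^2(1+D_\xi)]\le\sigma^2h\,(1+X).\tag{13}$$
By Cauchy–Schwarz, $\sum_yw|p-q|\le D_\xi+2\sqrt{hD_\xi}$. Using (13) and Cauchy–Schwarz again,
$$\|g\|\le\sup_v2\,\mathbb E\big[G\,(D_\xi+2\sqrt{hD_\xi})\big]\le6\Lambda(X+\sqrt X).\tag{14}$$

Put $\rho=\delta+\tau+\sqrt{dWT/N}$. We may assume $\rho\le c/(B\Lambda^3)$ for a small constant $c$, because otherwise $\kappa\rho\ge2B$ and the first claim is trivial.

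The data tokens follow $P$, with $|P-p|\le2\delta p$. Also $\sum_ywp\le2h(1+D_\xi)$. Applying (13) to a unit vector for the bias, and to each coordinate for the second moment, gives
$$\|\mathbb E_P\psi-g\|\le C\Lambda^2\delta(1+X),\qquad\mathbb E_P\|\psi\|^2\le CdW\Lambda^2(1+X).$$
Apply Chebyshev's inequality conditionally at each step, and take a union bound over the $T$ steps. With probability at least $0.99$, the direction $\hat g=-g_k$ satisfies at every step
$$\|\hat g-g\|\le C\Lambda^2\rho\,(1+X).\tag{15}$$

**Step 4: contraction.** By (12), $r\le CB\sigma^2\sqrt X$. Combining this with (11), (15) and the bound on $\rho$,
$$\langle\hat g,\Delta\rangle\ge\frac{3X}{4\Lambda}-C\Lambda^2\rho B\sigma^2\sqrt X\ge\frac{X}{2\Lambda}-CB^2\sigma^4\Lambda^5\rho^2 .$$
By (14) and (15), treating $X\le1$ and $X>1$ separately,
$$\min\{\|\hat g\|,\|\hat g\|^2\}\le C\Lambda^2X+C\Lambda^4\rho^2,\qquad\max\{1,\|\hat g\|\}\le C\Lambda\max\{1,X\}.$$
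Let $\eta'=\eta/\max\{1,\|\hat g\|\}$. Projection does not increase the distance to $\theta^*$. For $\eta=c/\Lambda^3$ with $c$ small, the new distance $r_+$ satisfies
$$r_+^2\le r^2-2\eta'\langle\hat g,\Delta\rangle+\eta'\eta\min\{\|\hat g\|,\|\hat g\|^2\}\le r^2-\frac{\eta'X}{2\Lambda}+CB^2\sigma^4\Lambda^5\rho^2 .$$
We have $\eta'X\ge c\min\{1,X\}/\Lambda^4$. By (12), with $\kappa_0=CB^2\sigma^4\Lambda^5$,
$$r_+^2\le(1-1/\kappa_0)\,r^2+\kappa_0\rho^2 .$$
Iterating from $r\le B$ proves the first claim with $\kappa=2\kappa_0$.

**Step 5: Precision and Recall.** Take $\theta=\theta_T$. At any context and any $t\ge1$, the log-ratio of the heated conditionals lies in an interval of length at most $2(\max_y|\langle\Delta,\phi\rangle|+\delta)$. By Hoeffding's lemma, their KL divergence is at most one eighth of this length squared. The chain rule and Minkowski's inequality give
$$\mathrm{KL}(P^t\Vert Q_\theta^t)\le L(G_tr+\delta)^2/2 .$$
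Pinsker's inequality and (1) prove the second claim. ∎

### B.3 Proof of Corollary 5.4

Apply Theorem 4.3 with $\lfloor cL^{t/2}\rfloor$ queries, choosing $c$ small enough that its bound is at most $0.01$. This proves the first statement.

The resulting family has $\delta=0$, $\sigma=O(1)$, $B=O(\log L)$ and $W=O(L^t)$. Hence $\kappa=O(\log^7L)$. Its features depend only on the prompt and the position, so $G_{t'}=O(1)$ uniformly over $t'\ge1$.

Apply Theorem 5.3 with $T=\lceil2\kappa\log L\rceil$ and $N=\lceil dWTL^2\rceil$. Since $\tau\le1/L$, we obtain $\|\theta_T-\theta^*\|=O(\kappa/L)$. Precision and Recall are therefore at least $1-O(\kappa/\sqrt L)$ at every temperature $t'\ge1$, which exceeds $0.99$ for large $L$. ∎
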